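\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\TV}{D_{\mathrm{TV}}}
\newcommand{\He}{D_{\mathrm{H}}}
\newcommand{\JS}{D_{\mathrm{JS}}}
\newcommand{\PA}{\mathbf{PA}}
\newcommand{\eps}{\varepsilon}

\title{On the Localization of Distances between\\ Bayesian Networks with Different Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many methods for learning and testing Bayesian networks inspect a few variables at a time. This is well justified when two networks share a graph, or when both graphs are trees. The squared Hellinger distance is then subadditive over small marginals, so two networks on $n$ variables at distance $\eps$ differ by about $\eps/\sqrt n$ on one of them. For arbitrary graphs of bounded in-degree, only a difference of about $\eps^2/n$ has been established, and the resulting tests need $n^2/\eps^4$ samples instead of $n/\eps^2$. It has not been known whether this loss is real.

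We show that it is. For every $k$, we construct two networks of in-degree two at total variation distance $\eps$ whose $k$-variable marginals all agree, entry by entry, to relative error $O(k^7\eps^2\log(n/\eps)/n)$. Hence no subadditivity inequality holds for different graphs, even with a polynomial factor, and $\eps^2/n$ is the correct scale. It follows that $n^2/\eps^4$ is optimal, up to logarithms, for tests that treat marginals separately and for arbitrary tests on partially observed samples. We also show that subadditivity survives for any two graphs of treewidth $w$, with marginals of size $O(w)$.
\end{abstract}

\section{Introduction}

A Bayesian network on a known graph is determined by the marginals of its families, each consisting of a variable and its parents. \citet{DP17} turned this into a sharp inequality: for two networks on the same graph, the squared Hellinger distance is at most the sum of the squared Hellinger distances on the families. A comparison of two distributions on $\{0,1\}^n$ thereby reduces to $n$ small ones. In applications, however, the two graphs are rarely known to agree. Daskalakis and Pan extended their inequality to two different trees. Beyond trees, the available arguments lose a square \citep{CY24,CPSY26}.

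This paper determines how much of the distance between two networks on different graphs must be visible in small marginals. We start from an observation of \citet{WGBS23}. In constructing their interventional Kullback-Leibler divergence, they split the divergence between two models into one term per mechanism and a residual, which measures how far the first model is from being Markovian with respect to the graph of the second. The mechanism terms are local, so the question concerns only the residual. Applying the split to a mixture of the two models gives the residual a favourable sign and yields a short general inequality. Our main construction goes the other way. It places almost all of the divergence in the residual, and hides it so well that the inequality is attained.

Section~\ref{sec:setting} fixes the terminology. Section~\ref{sec:main} reviews earlier work and treats graphs of bounded treewidth before turning to arbitrary graphs. Section~\ref{sec:discussion} draws the consequences for testing and learning, and states what remains open. Our contributions are the following.
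\begin{itemize}
\item We disprove Hellinger subadditivity for networks on different graphs, already at in-degree two and for marginals of any fixed size. We determine the true scale of localization, $\eps^2/n$, up to one logarithmic factor.
\item We extend the two-tree inequality of \citet{DP17} to any two graphs of bounded treewidth, including polytrees of bounded in-degree.
\item We prove matching sample bounds for tests based on marginals. With partially observed samples, deciding equality takes $\tilde\Theta(n/\eps^2)$ samples for two candidate graphs of bounded treewidth, and $\tilde\Theta(n^2/\eps^4)$ for two candidate graphs of bounded in-degree.
\end{itemize}

\section{Problem Setting and Preliminaries}\label{sec:setting}

\subsection{Graphical Terminology}

The variables $X_1,\dots,X_n$ are binary, and $P_S$ denotes the marginal of $P$ on $S\subseteq[n]$. Logarithms are natural unless a base is given.

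\begin{definition}[Bayesian Network]
A Bayesian network $(P,G)$ consists of a directed acyclic graph $G$ on $[n]$ and a distribution $P$ that is Markovian with respect to $G$, that is, $P=\prod_iP(X_i\mid\PA_i^G)$. The \emph{family} of $i$ consists of $i$ and its parents. The \emph{moral graph} joins any two members of a family. By the treewidth of $G$ we mean that of its moral graph.
\end{definition}

\begin{definition}[Markov Projection]
For any distribution $P$, let $\pi_G(P)=\prod_iP(X_i\mid\PA_i^G)$. We call $\KL(P\Vert\pi_G(P))$ the \emph{residual} of $P$ with respect to $G$.
\end{definition}

\noindent If $Q$ is Markovian with respect to $G$, the decomposition of \citet{WGBS23} reads
\begin{equation}\label{eq:split}
\KL(P\Vert Q)=\sum_{i}\Ex_{P}\Big[\KL\big(P(X_i\mid\PA_i^G)\,\Vert\,Q(X_i\mid\PA_i^G)\big)\Big]+\KL(P\Vert\pi_G(P)).
\end{equation}
Writing $h$ for Shannon entropy and expanding the logarithm, the residual equals
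\begin{equation}\label{eq:residual}
\KL(P\Vert\pi_G(P))=\sum_ih_P(X_i\mid\PA_i^G)-h(P).
\end{equation}

\subsection{Learning from marginals}

The Hellinger distance is given by $\He^2(P,Q)=\frac12\lVert\sqrt P-\sqrt Q\rVert_2^2$, and it satisfies $\TV\le\sqrt2\,\He$. We write $D_\infty(P,Q)\le\beta$ if $e^{-\beta}Q(x)\le P(x)\le e^\beta Q(x)$ for every $x$. This property is preserved when the same Markov kernel is applied to both distributions. For $\beta\le1$ it implies $\He(P,Q)\le\beta$.

\begin{definition}[Localization Modulus]
Let
\[
\omega_{n,d,k}(\eps)=\inf\ \max_{|S|\le k}\He(P_S,Q_S),
\]
where the infimum runs over all networks $(P,G_P)$ and $(Q,G_Q)$ on $n$ variables with in-degree at most $d$ and $\TV(P,Q)\ge\eps$.
\end{definition}

\noindent The modulus is the accuracy to which small marginals must be known in order to pin down a network. We will use the following classical fact about coins: there is a universal $c_0\in(0,1]$ such that
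\begin{equation}\label{eq:coins}
\TV\big(\mathrm{Ber}(p)^{r},\mathrm{Ber}(1-p)^{r}\big)\ge c_0\min\{1,\sqrt r\,(2p-1)\}\qquad(p\ge1/2).
\end{equation}
Indeed, for odd $r$ the probability of a majority of ones has derivative $\Omega(\sqrt r)$ in $p$ on the interval $|2p-1|\le r^{-1/2}$.

\begin{example}[Independent Coins]\label{ex:coins}
By \eqref{eq:coins}, $n$ independent coins of bias $\frac12+\gamma$ are at distance at least $\eps$ from $n$ coins of bias $\frac12-\gamma$, for some $\gamma=O(\eps/\sqrt n)$. Their $k$-variable marginals are at Hellinger distance $O(\eps\sqrt{k/n})$. So for fixed $k$, the scale $\eps/\sqrt n$ cannot be improved even for empty graphs.
\end{example}

\section{Localization across different graphs}\label{sec:main}

We give proof sketches here and complete proofs in Appendix~\ref{app}.

\subsection{Related Work}

That sparse networks are determined by small marginals has long been known \citep{CL68,Hof93,WJB02}. The quantitative benchmark is the result of \citet{DP17}: if $P$ and $Q$ are Markovian with respect to the same graph, with families $F_1,\dots,F_n$, then
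\begin{equation}\label{eq:dp}
\He^2(P,Q)\le\sum_i\He^2(P_{F_i},Q_{F_i}).
\end{equation}
For two different trees they obtain the same inequality with sets of six variables. Both results give polynomial-time tests with $\tilde O(n/\eps^2)$ samples. \citet{DDF21} extended subadditivity to other divergences in order to train generative models with local discriminators.

For unknown graphs of in-degree $d$, \citet{CDKS20} gave tests that assume a common topological order. \citet{CY24} removed this assumption for identity testing by comparing local entropies, at a cost of $\tilde O(2^{d/2}n/\eps^2+n^2/\eps^4)$ samples. \citet{CPSY26} treat two unknown networks by running an entropy test and a Hellinger test on every set of $d+1$ variables. Meanwhile, $\tilde O(2^dn/\eps^2)$ samples suffice in exponential time, by learning both networks. An extension of \eqref{eq:dp} to different graphs, with sets of any fixed size, would remove the term $n^2/\eps^4$ in polynomial time. We know of no earlier proof of such an extension and no earlier counterexample.

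Several of our tools come from elsewhere. The exponent in Theorem~\ref{thm:upper} is already implicit in the entropy-based tests above, and the use of concavity of entropy at a mixture appears in work of \citet{Kim14} on quantum states. Lemma~\ref{lem:mask} is the private circuit construction of \citet{ISW03}, with input and output stages that may also be observed. Lemma~\ref{lem:base} uses an involution with a rejection step, as in Metropolis samplers \citep{Tie98}. A version of Lemma~\ref{lem:order} with a bound quadratic in $w$ can be obtained from the uniform orderings of \citet{HK21}.

\subsection{Localization for bounded treewidth}

We begin with a case in which the mismatch between the graphs can be removed. Given an ordering of the vertices of an undirected graph, delete all vertices that precede $v$. The \emph{boundary} of $v$ is the set of deleted vertices adjacent to the remaining component that contains $v$.

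\begin{lemma}\label{lem:order}
Any two graphs on $[n]$ of treewidth at most $w$ admit a common ordering in which every vertex has a boundary of size at most $6(w+1)$ in each graph.
\end{lemma}

\begin{theorem}[Bounded treewidth]\label{thm:tw}
If $G_P$ and $G_Q$ have treewidth at most $w$, there are sets $S_1,\dots,S_n$ of size at most $12w+13$, depending only on the two graphs, such that
\[
\He^2(P,Q)\le\sum_{i}\He^2(P_{S_i},Q_{S_i}).
\]
\end{theorem}
\begin{proof}[Sketch]
The two graphs take turns choosing the next vertex, and each works towards a balanced separator in the part of itself where the other has just moved. This produces the ordering. Using the two boundaries as parents gives a graph with respect to which both residuals vanish, so \eqref{eq:dp} applies.
\end{proof}

\subsection{Localization in the general case}

In general we must handle the residual directly. Let $R=(P+Q)/2$, and let $\JS(P,Q)=h(R)-\frac12h(P)-\frac12h(Q)$ be the Jensen-Shannon divergence. Apply \eqref{eq:residual} to $R$ with each of the two graphs, to $P$ with $G_P$, and to $Q$ with $G_Q$. The last two residuals are zero, and we obtain
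\begin{equation}\label{eq:js}
\begin{split}
&2\JS(P,Q)+\KL(R\Vert\pi_{G_P}(R))+\KL(R\Vert\pi_{G_Q}(R))\\
&\qquad=\sum_i(h_R-h_P)(X_i\mid\PA_i^{G_P})+\sum_i(h_R-h_Q)(X_i\mid\PA_i^{G_Q}).
\end{split}
\end{equation}
The residuals now stand on the same side as the divergence, where they can be dropped.

\begin{theorem}[Subadditivity without the square]\label{thm:upper}
Let $\mathcal F$ list the $2n$ families of $G_P$ and $G_Q$. Then
\[
\He^2(P,Q)\le3\sum_{F\in\mathcal F}\He(P_F,Q_F).
\]
\end{theorem}

\noindent Unlike in \eqref{eq:dp}, the local distances are not squared. The reason is that the entropy differences in \eqref{eq:js} are of first order. One might hope that they cancel, or that slightly larger marginals detect whatever does not cancel. We show next that neither happens.

\subsection{Differences that small marginals miss}

\begin{theorem}[Main result]\label{thm:main}
There are universal constants $C\ge1$ and $\eps_0\in(0,\frac12]$ with the following property. Let $n,k\ge1$ and $0<\eps\le\eps_0$ satisfy $n\ge Ck^7\log_2(n/\eps)$. Then there are two Bayesian networks of in-degree at most two on $\{0,1\}^n$ such that $\TV(P,Q)\ge\eps$ and
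\[
D_\infty(P_S,Q_S)\le\beta:=\frac{Ck^7\eps^2\log_2(n/\eps)}{n}\qquad\text{for all }|S|\le k.
\]
\end{theorem}

\noindent The construction has two ingredients. The first is a pair of distributions whose log-likelihood ratio is of order $\eta$, but only of order $\eta^2$ on small marginals. Fix $k$, and set
\[
L=8k,\qquad M=2^\ell\ge4,\qquad\eta=\frac1{LM},\qquad\mathcal X=\{0,\dots,M-1\}^L.
\]
Let $\sigma(x)=\sum_ix_i$, and let $\mu(x)\propto e^{-\eta\sigma(x)}$ on $\mathcal X$. The $L\ell$ binary digits of $x$ are independent under $\mu$.

\begin{lemma}\label{lem:base}
There are involutions $F_c$ of $\mathcal X$, indexed by $c\in\{0,1\}^{(L-1)\ell+1}$, such that $(c,x)\mapsto F_c(x)$ has a Boolean circuit of size $O(k(\ell+\log2k))$ and the following holds. Take $c$ uniform. Let $P^0$ be the law of $(X,Y)$ when $X\sim\mu$ and $Y=F_c(X)$, and let $Q^0$ be its law when $Y\sim\mu$ and $X=F_c(Y)$.
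\begin{enumerate}
\item[(i)] The difference $\Delta=\sigma(Y)-\sigma(X)$ lies in $\{0,\pm1\}$. For some $a\ge1/(48k)$,
\[
P^0(\Delta=\pm1)=Q^0(\Delta=\mp1)=a/(1+e^{\mp\eta}).
\]
\item[(ii)] For $A\subseteq[L]$ with $|A|\le k$, the two laws of $(X_A,Y_A)$ satisfy $D_\infty\le100k\eta^2$.
\end{enumerate}
\end{lemma}

\noindent The two distributions differ only in which of $X$ and $Y$ is the cause. To turn them into sparse networks we must include the intermediate values of a circuit for $F_c$, and these would reveal $\Delta$. The second ingredient prevents this.

\begin{lemma}\label{lem:mask}
Consider a Boolean circuit with $s$ inputs, gates and outputs in total. For every $k\ge1$ there is a sequence $T$ of $O(k^2s)$ binary variables with the following properties.
\begin{enumerate}
\item[(i)] Each variable is a fresh uniform bit, or a function of at most two inputs or earlier variables. The outputs of the circuit appear in $T$.
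\item[(ii)] For every set $S$ of at most $k$ of these variables there is a set $J$ of at most $|S|$ input and output bits such that the law of $T_S$, given the input, depends only on the values of the bits in $J$.
\end{enumerate}
\end{lemma}

\begin{proof}[Sketch of Theorem~\ref{thm:main}]
Write each bit of $c$ as a parity of $k+1$ uniform bits, collected in $U$. Include two masked circuits, $T$ with input $(U,X)$ and $T'$ with input $(U,Y)$. The two networks generate the same variables in the orders
\[
P:\ (U,X)\to T\to Y\to T',\qquad\qquad Q:\ (U,Y)\to T'\to X\to T.
\]
Any $k$ variables reveal no more than some $(X_A,Y_A)$. Such a block has only $\mathrm{poly}(k)\log(1/\eta)$ variables, so there is room for $t$ independent blocks with $t$ nearly linear in $n$. Up to factors depending on $k$, the global distance is $\eta\sqrt t$, while every small marginal differs by only $\eta^2$.
\end{proof}

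\begin{corollary}\label{cor:sharp}
\begin{enumerate}
\item[(i)] For $d\ge2$ and $k\ge d+1$, in the range of Theorem~\ref{thm:main},
\[
\frac{\eps^2}{12n}\le\omega_{n,d,k}(\eps)\le\frac{Ck^7\eps^2\log_2(n/\eps)}{n}.
\]
\item[(ii)] Fix $k$ and $\alpha>1$. If $\He^2(P,Q)\le K_n\sum_{|S|\le k}\He^\alpha(P_S,Q_S)$ holds for all pairs of networks of in-degree two on $n$ variables, then $K_n\ge2^{\Omega(n)}$.
\end{enumerate}
\end{corollary}

\noindent The case $\alpha=2$ rules out subadditivity, and the case of general $\alpha$ shows that the exponent in Theorem~\ref{thm:upper} is optimal. Part (i) gives $\omega=\eps^2n^{-1+o(1)}$ for all $k=n^{o(1)}$ and $\eps\ge n^{-O(1)}$. The corollary does not rely on deterministic mechanisms: $\He$ and $\TV$ are continuous in the conditional probability tables, so up to constants it holds for strictly positive networks too.

\section{Discussion}\label{sec:discussion}

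The results separate two regimes. With a common graph, or two graphs of bounded treewidth, a distance $\eps$ leaves a trace of size $\eps/\sqrt n$ in some small marginal. With two arbitrary graphs of in-degree two, the trace can be as small as the square of this. We close with some consequences.

\paragraph{Localization and Testing}
Consider testing $P=Q$ against $\TV(P,Q)\ge\eps$, with error probability at most $1/3$. Call a tester \emph{marginal-wise} if it draws $m$ complete samples from each distribution, runs for each set $S$ of size at most $k$ a test that sees only the coordinates in $S$, and rejects if any of these rejects, with null rejection probabilities summing to at most $1/3$. The testers of \citet{DP17} for networks, and of \citet{CPSY26}, have this form. In the \emph{partially observed} setting \citep{BD98}, each sample reveals only $k$ coordinates, which the tester may choose adaptively. Here the tester is otherwise unrestricted.

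\begin{theorem}\label{thm:test}
Fix $d\ge2$ and $k\ge d+1$, and let $n,\eps$ be as in Theorem~\ref{thm:main}. Below, constants may depend on $d,k,w$, and tildes hide powers of $\log(n/\eps)$.
\begin{enumerate}
\item[(i)] Every marginal-wise tester for networks of in-degree $d$ needs $\tilde\Omega(n^2/\eps^4)$ samples, even if one of the networks is given explicitly.
\item[(ii)] Suppose two graphs of in-degree $d$ are given, and each of $P,Q$ is Markovian with respect to at least one of them. In the worst case over the graphs, testing takes $\tilde\Theta(n^2/\eps^4)$ partially observed samples.
\item[(iii)] If the given graphs have treewidth at most $w$ and $k\ge12w+13$, it takes $\tilde\Theta(n/\eps^2)$.
\end{enumerate}
\end{theorem}

\paragraph{Learning from inexact marginals}
Suppose a learner receives every $k$-variable marginal of a network of in-degree $d$ up to Hellinger error $\tau$. If $\tau<\eps^2/(24n)$, then by Corollary~\ref{cor:sharp} any such network consistent with the input is within $\eps$ of the truth. If $\tau\ge\beta$, no learner can guarantee an error below $\eps/2$, since the two networks of Theorem~\ref{thm:main} admit the same input. For bounded treewidth, an accuracy of order $\eps/\sqrt n$ is enough.

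\paragraph{Evaluating a causal model}
The residual in \eqref{eq:split} cannot be omitted when scoring a model. For our pair with $k=3$, the mechanism terms sum to at most $n\beta^2/2=\tilde O(\eps^4/n)$, whereas $\KL(P\Vert Q)\ge2\eps^2$ by Pinsker's inequality. Every mechanism of $Q$ thus fits almost perfectly, and nearly all of the error is residual.

\paragraph{What remains open}
We have not optimized the dependence on $k$, and a logarithmic gap remains in Corollary~\ref{cor:sharp}. More importantly, we do not prove a lower bound for all polynomial-time testers with complete samples. Our own pair is separated by the sum of $\Delta$ over all blocks, a statistic that no small marginal contains. Theorem~\ref{thm:test} shows that any improvement on $n^2/\eps^4$ by a polynomial factor must combine evidence across marginals.

\appendix

\section{Full proofs}\label{app}

\subsection{Proof of Lemma \ref{lem:order} and Theorem \ref{thm:tw}}

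\begin{proof}[Proof of Lemma~\ref{lem:order}]
Put $W=w+1$. Two players, one for each graph, alternately append an unchosen vertex to the ordering. We give a strategy by which a player keeps all boundaries in her graph $\Gamma$ at size at most $6W$, whatever her opponent does. The lemma follows when both use it.

Fix a tree decomposition of $\Gamma$ with bags of size at most $W$. Let $\mathcal T_v$ be the subtree of nodes whose bags contain $v$. Some nodes will be \emph{marked}, and all vertices in the bag of a marked node will have been chosen. Initially no node is marked. A \emph{region} is a component of the unmarked nodes. Its \emph{load} is $W$ times the number of tree edges joining it to marked nodes, plus the number of chosen $v$ with $\mathcal T_v$ inside the region.

When a region is created, distribute its load over its nodes. Place weight $W$ at the inner end of each such edge, and weight $1$ at some node of each such $\mathcal T_v$. Choose as its \emph{centre} a node whose removal leaves parts of at most half the total weight. As soon as the whole bag of a centre has been chosen, mark the centre. This replaces the region by smaller ones, to which the same rule applies at once. Thus the centre of every existing region has an unchosen vertex in its bag.

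If $v$ is unchosen, $\mathcal T_v$ has no marked node and so lies in one region. When the opponent chooses $v$, the player answers with an unchosen vertex from the centre bag of that region. If that region no longer exists, or if she moves first, she uses the centre bag of any region.

Consider the vertices $v$ with $\mathcal T_v$ inside a given region that are chosen during its lifetime. At most $W$ belong to its centre bag. All others are chosen by the opponent and are answered in the centre bag, so there are at most $W$ of those as well. Suppose the region is created with load at most $4W$. Then its load never exceeds $6W$. Each region that replaces it inherits at most $2W$ of the initial load, at most $W$ vertices chosen since, and one new edge to a marked node. It therefore also starts with load at most $4W$. The first region has load zero, so these bounds hold throughout.

Finally, let $v$ be the next vertex chosen, and let $K$ be its component among the unchosen vertices of $\Gamma$. The subtrees $\mathcal T_u$ with $u\in K$ have a connected, unmarked union, which lies in one region. If a chosen vertex $u'$ is adjacent to $K$, then $\mathcal T_{u'}$ meets this region. It either lies inside the region or contains a marked node adjacent to it. The number of such $u'$ is therefore at most the load.
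\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tw}]
Apply the lemma to the two moral graphs, and let $B_v$ be the union of the two boundaries of $v$. Each distribution satisfies the global Markov property for its moral graph \citep{Lau96}. In that graph, the boundary of $v$ separates $v$ from its other predecessors. By weak union, under both $P$ and $Q$, the variable $X_v$ is independent of its remaining predecessors given $X_{B_v}$. Both distributions are therefore Markovian with respect to the graph with parent sets $B_v$. Apply \eqref{eq:dp} with $S_v=B_v\cup\{v\}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

\begin{proof}
We first show that conditional entropy is Lipschitz in the Hellinger distance. Let $p_{zb}$ be the probability that the parents of $i$ take the value $z$ and that $X_i=b$. Put $p_z=p_{z0}+p_{z1}$ and $q_{zb}=\sqrt{p_{zb}}$. Regard $\varphi=-\sum_{z,b}p_{zb}\log(p_{zb}/p_z)$ as a function of $q$ on the nonnegative part of the unit ball. At interior points, $\partial\varphi/\partial q_{zb}=-2q_{zb}\log(p_{zb}/p_z)$. Since $\theta\log^2\theta\le4/e^2$ on $(0,1]$,
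\[
\lVert\nabla\varphi\rVert_2^2=4\sum_zp_z\sum_b\frac{p_{zb}}{p_z}\log^2\frac{p_{zb}}{p_z}\le\frac{32}{e^2}<9.
\]
The domain is convex and $\varphi$ is continuous, so $\varphi$ is $3$-Lipschitz. For the family $F$ of $i$, convexity of $\He^2$ gives $\lVert\sqrt{P_F}-\sqrt{R_F}\rVert_2^2=2\He^2(P_F,R_F)\le\He^2(P_F,Q_F)$. The same holds with $P$ and $Q$ exchanged. Each term on the right of \eqref{eq:js} is thus at most $3\He(P_F,Q_F)$ for the corresponding family.

On the left of \eqref{eq:js}, the residuals are nonnegative. By $\KL\ge2\He^2$ and the triangle inequality,
\[
2\JS(P,Q)=\KL(P\Vert R)+\KL(Q\Vert R)\ge2\He^2(P,R)+2\He^2(Q,R)\ge\He^2(P,Q).\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:base}}

\begin{proof}
A point $x\in\mathcal X$ is determined by $x_1,\dots,x_{L-1}$ and the residue $s=\sigma(x)\bmod M$. Write $c=(c_1,\dots,c_L)$, where $c_i\in\{0,1\}^\ell$ for $i<L$ and $c_L\in\{0,1\}$. Let $\Phi_c$ replace $x_i$ by its bitwise sum with $c_i$ for $i<L$. Let it replace $s$ by $s+1$ if $s+c_L$ is even, and by $s-1$ otherwise, modulo $M$. As $M$ is even, $\Phi_c$ is an involution. Define
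\[
F_c(x)=\begin{cases}\Phi_c(x)&\text{if }|\sigma(\Phi_c(x))-\sigma(x)|=1,\\x&\text{otherwise.}\end{cases}
\]
The condition is symmetric in $x$ and $\Phi_c(x)$, so $F_c$ is an involution too. Computing it takes $O(L)$ additions, comparisons and selections of $O(\ell+\log L)$-bit numbers.

For uniform $c$, the point $\Phi_c(x)$ is uniform on the $2M^{L-1}$ points with residue $s\pm1$. Hence the kernel $K(x,y)=\Pr[F_c(x)=y]$ is symmetric. It equals $\kappa=1/(2M^{L-1})$ when $|\sigma(y)-\sigma(x)|=1$, and it vanishes at all other $y\ne x$. We have
\[
P^0(x,y)=\mu(x)K(x,y),\qquad Q^0(x,y)=P^0(y,x)=e^{-\eta(\sigma(y)-\sigma(x))}P^0(x,y).
\]

\emph{Part (i).} These identities give $P^0(\Delta=-1)=Q^0(\Delta=1)=e^{-\eta}P^0(\Delta=1)$ and $Q^0(\Delta=-1)=P^0(\Delta=1)$. This is the stated formula, with $a=P^0(\Delta\ne0)$.

To bound $a$, note that $\sigma$ takes at most $LM$ values. By Cauchy-Schwarz, at least $M^{2L}/(LM)$ pairs $(x,y)$ have equal sums. Flipping the last digit of $y_1$ maps these injectively to pairs whose sums differ by one. Also $\mu(x)\ge M^{-L}/e$, because $0\le\eta\sigma\le1$. Therefore
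\[
a\ge\frac{M^{-L}}e\cdot\kappa\cdot\frac{M^{2L}}{LM}=\frac1{2eL}\ge\frac1{48k}.
\]

\emph{Part (ii).} Fix values $(x_A,y_A)$. For $j\in\{0,\pm1\}$, let $W_j$ be the $P^0$-probability of these values together with $\Delta=j$. The values then have probability $W_0+W_1+W_{-1}$ under $P^0$, and $W_0+e^{-\eta}W_1+e^{\eta}W_{-1}$ under $Q^0$. We show that $W_1$ and $W_{-1}$ are nearly equal, so that the first-order terms cancel.

Let $p$ be the probability mass function of $Z=\sum_{i\notin A}(V_i-V_i')$. Here all variables are independent, $V_i$ is uniform on $\{0,\dots,M-1\}$, and $V_i'$ has the law of one coordinate of $\mu$. With $D=\sum_{i\in A}(y_i-x_i)$,
\[
W_{\pm1}=\mu_A(x_A)\,\kappa\,M^{L-|A|}\,p(\pm1-D),\qquad|\pm1-D|\le kM.
\]
The sum $Z$ has between $7k$ and $8k$ terms. The sequence $p$ is a convolution of log-concave sequences without internal zeros, so it is log-concave. It is positive on $[-kM-1,kM+1]$.

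Each value of $V_i'$ has probability at least $e^{-1/8}/M$. So the event that $V_i\ge3M/4$ and $V_i'<M/4$ has probability at least $e^{-1/8}/16\ge e^{-3}$, and on it $V_i-V_i'\ge M/2$. The same bound holds with the roles reversed. Consequently,
\[
\Pr[Z\ge3kM]\ge e^{-24k},\qquad\Pr[Z\le-3kM]\ge e^{-24k}.
\]
Fix an integer $z$ with $|z|\le kM$, and put $\rho=p(z+1)/p(z)$. By log-concavity, $p(z'+2kM)\le\rho^{2kM}p(z')$ for all $z'\ge z$. Summing over $z'$ gives
\[
e^{-24k}\le\Pr[Z\ge z+2kM]\le\rho^{2kM},
\]
so $\rho\ge e^{-12/M}$. The lower tail gives $p(z-1)/p(z)\ge e^{-12/M}$ in the same way. Hence $|\log(W_1/W_{-1})|\le24/M$, and
\[
\frac{|W_{-1}-W_1|}{W_1+W_{-1}}\le\tanh\frac{12}M\le\frac{12}M=96k\eta.
\]
The $Q^0$-probability of $(x_A,y_A)$ exceeds its $P^0$-probability by
\[
(\cosh\eta-1)(W_1+W_{-1})+\sinh\eta\,(W_{-1}-W_1)\le100k\eta^2\,(W_1+W_{-1}),
\]
where we used $\eta\le1/32$. Thus $Q^0(x_A,y_A)\le e^{100k\eta^2}P^0(x_A,y_A)$. Exchanging $x_A$ and $y_A$ gives the reverse inequality.
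\end{proof}

\subsection{Proof of Lemma \ref{lem:mask}}

\begin{proof}
We follow \citet{ISW03}. All arithmetic is modulo two, and we may assume that the gates are XOR, NOT and AND. Put $m=2k+1$. Every wire is represented by $m$ \emph{shares} that sum to its value. Each variable outside the encoders receives a \emph{label}, which is a set of at most two indices from $[m]$.

\begin{itemize}
\item \emph{Encoder} of an input $\xi$. The shares $a_1,\dots,a_{m-1}$ are fresh bits. We record the partial sums of $\xi+a_1+\dots+a_{m-1}$, and the last of these is $a_m$.
\item \emph{XOR and NOT.} For XOR, set $c_i=a_i+b_i$. For NOT, set $c_1=a_1+1$ and $c_i=a_i$ for $i>1$. The label of $c_i$ is $\{i\}$.
\item \emph{AND.} For $i<j$, record a fresh bit $r_{ij}$ and the values
\[
a_ib_j,\qquad a_jb_i,\qquad r_{ij}+a_ib_j,\qquad r_{ji}=r_{ij}+a_ib_j+a_jb_i,
\]
all with label $\{i,j\}$. For each $i$, record the partial sums of $c_i=a_ib_i+\sum_{j\ne i}r_{ij}$, with label $\{i\}$. Then $\sum_ic_i=(\sum_ia_i)(\sum_ib_i)$.
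\item \emph{Decoder} of an output with shares $c_i$. Record fresh bits $r_{ij}=r_{ji}$, with label $\{i,j\}$. Record the partial sums of $d_i=c_i+\sum_{j\ne i}r_{ij}$, with label $\{i\}$. Record the partial sums of $d_1+\dots+d_m$, with the empty label. The last of these equals the output.
\end{itemize}
This gives (i) and the size bound.

For (ii), let $J$ consist of the inputs whose encoder meets $S$ and the outputs whose decoder meets $S$. Let $I$ be the union of the labels of the variables in $S$. Then $|J|\le|S|$ and $|I|\le2k<m$. Fix the input. We sample a superset of $T_S$ with the correct joint law, using only the values in $J$.

An encoder that meets $S$ is run in full. For any other encoder, the shares indexed by $I$ are independent uniform bits, whatever the input.

Next take the gates in topological order. We claim that, conditionally on \emph{all} earlier variables, the law of a gate's variables with labels contained in $I$ depends only on the incoming shares indexed by $I$. This is clear for XOR and NOT. For AND, the variables of a pair $\{i,j\}\subseteq I$ are computed from these shares and a fresh bit. For $i\in I$ and $j\notin I$, the bit $r_{ij}$ is a fresh bit, or a fresh bit plus a function of earlier variables. It is therefore uniform, independently across pairs. The partial sums with label $\{i\}\subseteq I$ are functions of these quantities. In particular, we obtain the outgoing shares indexed by $I$.

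Finally, take a decoder that meets $S$, again conditioning on all earlier variables. The bits $r_{ij}$ with $i\in I$ are fresh. Together with $(c_i)_{i\in I}$, they determine the partial sums with labels $\{i\}\subseteq I$, including $(d_i)_{i\in I}$. The remaining bits $r_{ij}$ sit on the edges of the complete graph on the nonempty set $[m]\setminus I$. They add a uniform vector of even weight to $(d_i)_{i\notin I}$. This vector is therefore uniform subject to $\sum_id_i$ being the output, whose value we know. So all $d_i$ and their partial sums can be sampled.

Every variable of $S$ has now been sampled.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
\emph{One block.} Let $U$ consist of $k+1$ uniform bits for each bit of $c$, and let $c(U)$ be the vector of parities of these disjoint groups. The map $(u,x)\mapsto F_{c(u)}(x)$ has a circuit of size $O(k^2(\ell+\log2k))$. Apply Lemma~\ref{lem:mask} to it, and write $\Lambda(t\mid u,x)$ for the law of the resulting variables. A block consists of $U$, the binary digits of $X$ and $Y$, and two such sequences $T$ and $T'$. It has $O(k^4(\ell+\log2k))$ variables.

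In the first network, $U$ is uniform and $X\sim\mu$, so all their bits are independent roots. Then $T$ is generated from $(U,X)$, the digits of $Y$ are copied from the outputs in $T$, and $T'$ is generated from $(U,Y)$. In the second network, $(X,T)$ and $(Y,T')$ exchange roles. Both graphs are acyclic with in-degree at most two. Since $F_c$ is an involution, the two laws are
\begin{align*}
P^1&=2^{-|u|}\,\mu(x)\,\mathbf 1[y=F_{c(u)}(x)]\,\Lambda(t\mid u,x)\,\Lambda(t'\mid u,y),\\
Q^1&=2^{-|u|}\,\mu(y)\,\mathbf 1[y=F_{c(u)}(x)]\,\Lambda(t\mid u,x)\,\Lambda(t'\mid u,y).
\end{align*}
Their marginals on $(X,Y)$ are $P^0$ and $Q^0$.

Let $S$ be a set of at most $k$ variables of the block. Given $(U,X,Y)$, the sequences $T$ and $T'$ are independent, with the same conditional laws under $P^1$ and $Q^1$. The outputs in $T$ equal $Y$, and those in $T'$ equal $X$. By Lemma~\ref{lem:mask}, the law of $S$ is therefore obtained, through one kernel common to both models, from at most $k$ bits of $(U,X,Y)$.

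These bits omit a member of every group of $U$. So the bits of $U$ among them are uniform and independent of $c(U)$, and hence of $(X,Y)$, in both models. The other bits are functions of $(X_A,Y_A)$ for some $|A|\le k$. Lemma~\ref{lem:base}(ii) now gives
\begin{equation}\label{eq:block}
D_\infty(P^1_S,Q^1_S)\le100k\eta^2.
\end{equation}

\emph{Parameters.} Put $\ell_0=\log_2(n/\eps)$. For a universal constant $C_1$, every block with $\ell\le\ell_0$ has at most $g=C_1k^4\ell_0$ variables. Set
\[
t=\lfloor n/g\rfloor,\qquad C_2=60/c_0,\qquad\eps_0=c_0/2,\qquad\eta_*=C_2\,\eps\sqrt{k/t}.
\]
If $C$ is large enough, the assumption $n\ge Ck^7\ell_0$ gives $t\ge n/(2g)$ and $t\ge(32C_2)^2k^3$. The latter implies $t\ge384k$ and $1/(L\eta_*)\ge4$. Let $M$ be the largest power of two that is at most $1/(L\eta_*)$. Then
\[
4\le M\le\sqrt t/\eps\le n/\eps,\qquad\eta_*\le\eta<2\eta_*,
\]
and in particular $\ell\le\ell_0$. Let $P$ and $Q$ consist of $t$ independent copies of $P^1$ and $Q^1$ respectively, padded to $n$ variables with independent uniform bits.

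\emph{Local distance.} A set of at most $k$ variables meets at most $k$ blocks. By \eqref{eq:block} and independence,
\[
D_\infty(P_S,Q_S)\le100k^2\eta^2\le\frac{400C_2^2k^3\eps^2}t\le\frac{800C_1C_2^2k^7\eps^2\ell_0}n.
\]
This is at most $\beta$ for large $C$.

\emph{Global distance.} By Lemma~\ref{lem:base}(i), the number $r$ of blocks with $\Delta\ne0$ is $\mathrm{Bin}(t,a)$ under both $P$ and $Q$. Given $r$, the signs of $\Delta$ in these blocks are independent. They are positive with probability $p=1/(1+e^{-\eta})$ under $P$, and with probability $1-p$ under $Q$. Here $2p-1=\tanh(\eta/2)\ge\eta/3$. Since $ta\ge t/(48k)\ge8$, Chebyshev's inequality gives $r\ge ta/2\ge t/(96k)$ with probability at least $1/2$. By \eqref{eq:coins},
\[
\TV(P,Q)\ge\frac{c_0}2\min\Big\{1,\sqrt{\frac t{96k}}\cdot\frac{\eta_*}3\Big\}\ge\frac{c_0}2\min\Big\{1,\frac{C_2\eps}{30}\Big\}=\eps.\qedhere
\]
\end{proof}

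\subsection{Proof of Corollary \ref{cor:sharp}}

\begin{proof}
If $\TV(P,Q)\ge\eps$, then $\He^2(P,Q)\ge\eps^2/2$. By Theorem~\ref{thm:upper}, one of the $2n$ families has Hellinger distance at least $\eps^2/(12n)$. The upper bound in (i) follows from Theorem~\ref{thm:main}, since $\beta\le\eps^2\le1$.

For (ii), take $\eps=n\,2^{-n/(Ck^7)}$, which is at most $\eps_0$ for large $n$. Theorem~\ref{thm:main} applies with $\beta=\eps^2$. The assumed inequality then gives $\eps^2/2\le K_n(n+1)^k\eps^{2\alpha}$, so $K_n\ge2^{\Omega(n)}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:test}}

\begin{proof}
\emph{Lower bounds.} Take $P,Q$ from Theorem~\ref{thm:main}, and compare the instances $(P,P)$ and $(P,Q)$. In (ii), the given graphs are $G_P$ and $G_Q$. For $|S|\le k$, let $Z=Q_S/P_S$. Then $\Ex_PZ=1$ and $|\log Z|\le\beta$. Hoeffding's lemma gives
\[
\Ex_PZ^q\le\exp\big(q\,\Ex_P\log Z+q^2\beta^2/2\big).
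\]
Taking $q=1$ shows $\KL(P_S\Vert Q_S)\le\beta^2/2$. Since $\Ex_P\log Z\le0$, we also have $\Ex_PZ^q\le e^{q^2\beta^2/2}$ for all $q\ge1$.

For (i), let $\alpha_S$ be the null rejection probability of the test on $S$, and let $N\le(n+1)^k$ be the number of sets. By H\"older's inequality, this test rejects $(P,Q)$ with probability at most $\alpha_S^{1-1/q}e^{mq\beta^2/2}$. By concavity and $\sum_S\alpha_S\le1/3$, the tester rejects $(P,Q)$ with probability at most
\[
\tfrac13(3N)^{1/q}e^{mq\beta^2/2}.
\]
Take $q=4\log(3N)$. This bound is below $2/3$ unless $m\ge1/(5\beta^2\log(3N))=\tilde\Omega(n^2/\eps^4)$. The first distribution is $P$ in both instances, so revealing it does not help.

For (ii), the chain rule bounds the divergence between the two laws of an adaptive transcript of $m$ samples by $m\beta^2/2$. A correct tester forces their total variation distance to be at least $1/3$. Pinsker's inequality then gives $m\ge4/(9\beta^2)$. For (iii), the same argument applies to Example~\ref{ex:coins}, where each sample contributes $O(k\eps^2/n)$.

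\emph{Upper bounds.} Write $\delta_S=\He(P_S,Q_S)$, and suppose $\TV(P,Q)\ge\eps$. In (ii), let $S$ be uniform among the $2n$ families of the given graphs. Theorem~\ref{thm:upper} gives $\Ex\delta_S\ge\eps^2/(24n)$, where the extra factor of two covers the case that both distributions use the same graph. In (iii), let $S$ be uniform among the sets of Theorem~\ref{thm:tw}, so that $\Ex\delta_S^2\ge\eps^2/(2n)$. It suffices to test $P=Q$ against $\Ex\delta_S^r\ge\gamma$ with $\tilde O(\gamma^{-2/r})$ samples, for $r\in\{1,2\}$.

We use Levin's work investment strategy \citep{Gol17}. Let $J=\lceil r^{-1}\log_2(2/\gamma)\rceil$. Under the alternative,
\[
\gamma\le\Ex\delta_S^r\le\frac\gamma2+\sum_{j=1}^J2^{-r(j-1)}\Pr[\delta_S>2^{-j}].
\]
So some $j$ satisfies $\Pr[\delta_S>2^{-j}]\ge\gamma2^{r(j-1)}/(2J)$. For every $j\le J$, draw $\lceil6J/(\gamma2^{r(j-1)})\rceil$ independent sets $S$. On each, test $\delta_S=0$ against $\delta_S>2^{-j}$, and reject if any of these tests rejects. Under the alternative, some drawn set exceeds its threshold with probability at least $1-e^{-3}$.

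The empirical distribution of $m$ samples on $2^k$ points has expected squared Hellinger error at most $2^k/m$. Comparing empirical distributions and taking a majority vote, each test can therefore be run with $O(2^k4^j\log(2/\gamma))$ samples, so that all tests are correct simultaneously with probability $0.9$. The total number of samples is
\[
O\Big(2^k\log(2/\gamma)\sum_{j\le J}4^j\Big(1+\frac J{\gamma2^{rj}}\Big)\Big)=\tilde O(\gamma^{-2/r}).\qedhere
\]
\end{proof}

\end{document}
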